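# Minimax Q-Learning Against a Switching Adversary: Tight Finite-Time Bounds on Exploitability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an adversary can damage constant step-size minimax Q-learning by changing its own behavior policy during training, while rewards and transitions stay intact. Let $H=1/(1-\gamma)$ be the effective horizon, and let every state-action triple be sampled with probability at least $d_{\min}$ at every step. Up to logarithms, learning a policy with exploitability $\varepsilon$ takes $H^5/(d_{\min}\varepsilon^2)$ samples against stationary adversaries and $H^6/(d_{\min}\varepsilon^2)$ against arbitrary ones. Both rates are tight.

The extra factor is already forced by an adversary that sees neither the Q-table nor the history. It flips a coin of bias $1/2\pm\eta$, for an arbitrarily small fixed $\eta$, and reverses the bias at most once per state. The guarantee on the Q-function itself is unaffected. The attack lowers the maximization bias slowly, and then uses a moving switching front to compress this decline into a sudden drop.

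## I. Introduction

Q-learning estimates optimal action values from sampled transitions, and minimax Q-learning [2] carries this idea to two-player zero-sum Markov games. Both methods are off-policy. With suitably diminishing step-sizes they converge however the actions are chosen, provided that each is tried infinitely often [3]. Finite-time analyses, in contrast, usually fix the behavior policy.

In particular, Lee [1] analyzes constant step-size minimax Q-learning as a switching system, in a scenario with two phases. During training, the adversary follows a fixed exploratory policy. Afterwards the user commits to its greedy policy, and the adversary plays against it.

This paper asks what the adversary gains if it starts working against the user *during* training. We give it very little power. It chooses only its own actions, the user observes them, and each action must keep a minimum probability. The data remain honest and the target $Q^*$ does not move. We show that the adversary nevertheless gains a factor of $H$ in sample complexity, and no more.

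**Contributions.** The table shows the number of samples needed for accuracy $\varepsilon$, in units of $1/(d_{\min}\varepsilon^2)$.

| Adversary during training | Error of the Q-function | Exploitability of the greedy policy |
|---|---|---|
| Stationary | $\tilde O(H^4)$ | $\tilde\Theta(H^5)$ |
| Open-loop switching | $\tilde O(H^4)$ | $\tilde\Theta(H^6)$ |
| Fully adaptive | $\tilde O(H^4)$ | $\tilde\Theta(H^6)$ |

1. The main result, Theorem 3, is an open-loop attack that causes exploitability of order $\sqrt{\alpha H^5}$ at step-size $\alpha$. It works from every initialization and after arbitrarily long training.
2. No adaptive adversary does better, up to logarithms (Theorem 1).
3. No stationary adversary, in any game, causes steady-state exploitability above $\tilde O(\sqrt{\alpha H^4})$ (Theorem 2). The damage is therefore due to switching itself.

As in [1], we treat alternating games, constant step-sizes, the last iterate, and independently drawn states and user actions. The lower bounds concern this algorithm and are not information-theoretic. The hard game has about $H$ states, and constants are not optimized.

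**Related works.** For a stationary adversary and a table with $n$ entries, [1] bounds the steady-state error of the Q-function by a multiple of $n\,d_{\max}d_{\min}^{-3/2}\sqrt{\alpha H^5}$, where $d_{\max}$ is the largest sampling probability. For one player, Li et al. [4] showed that $H^4$ is the sharp horizon dependence for estimating $Q^*$ by Q-learning. Peng [5] sharpened the transient term, using deterministic envelopes, concentration along the visits to each entry, and a quadratic variance certificate. Theorem 1 adapts that method to games and adaptive sampling, and we do not claim the method as new.

Upper bounds that allow time-varying behavior policies appear in [6], [7]. Guarantees for the greedy policy are commonly obtained, as in [7], by paying a factor of $H$ through the inequality of Singh and Yee [8]. Applied to [4] or [5], this gives $H^6$. Our results show that the iterates really lose the full factor under time-varying sampling, and only its square root under stationary sampling. We know of no earlier separation of this kind.

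Arslantas et al. [10] study strategic play against independent Q-learners in repeated games. Those learners do not condition on the opponent's action, so the opponent can move their target. Denrell [11] studies bias caused by sampling that reacts to past outcomes. Neither mechanism is available to our open-loop adversary.

Our attack uses maximization bias [12], whose $\sqrt\alpha$ size at ties is known [4], [13]. Its compression step is modeled on shock formation in kinematic waves [14].

## II. Preliminaries and problem formulation

### A. Notation

The maximum norm is $\|\cdot\|$, and $e_z$ is a standard basis vector. Inequalities, absolute values and squares of vectors are entrywise. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### B. Two-player zero-sum Markov game

In state $s\in\mathcal S$ the user picks $a\in\mathcal A(s)$. The adversary sees $a$ and picks $b\in\mathcal B$. All these sets are finite. We call $z=(s,a,b)$ an *entry*, and $n\ge2$ is the number of entries. The next state is $s'\sim P(\cdot|z)$ and the reward is $r(z,s')$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Define
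$$V_Q(s)=\max_a\min_b Q(s,a,b),\qquad (FQ)(z)=\mathbb E[r(z,s')+\gamma V_Q(s')\mid z].$$
The map $F$ is a $\gamma$-contraction with fixed point $Q^*$, and $V^*=V_{Q^*}$.

Let $\pi_Q(s)$ be any maximizer of $\min_bQ(s,a,b)$, and let $V^\pi$ be the value of $\pi$ against a best response. The *exploitability* of a table $Q$ is
$$\mathcal E(Q)=\max_s\,[V^*(s)-V^{\pi_Q}(s)].$$
The next lemma is the game version of the bounds in [8], [9].

**Lemma 1.** $\mathcal E(Q)\le 2H\|FQ-Q\|\le4H\|Q-Q^*\|$.

*Proof.* Let $\pi=\pi_Q$ and $(F_\pi Q')(z)=\mathbb E[r+\gamma\min_bQ'(s',\pi(s'),b)\mid z]$. This is a $\gamma$-contraction, and its fixed point $Q^\pi$ satisfies $V^\pi(s)=\min_bQ^\pi(s,\pi(s),b)$. Comparing both $V^*$ and $V^\pi$ with $V_Q$ gives $\mathcal E(Q)\le\|Q^*-Q\|+\|Q-Q^\pi\|$. Since $F_\pi Q=FQ$, each term is at most $H\|FQ-Q\|$. Finally, $\|FQ-Q\|\le2\|Q-Q^*\|$. ∎

### C. Minimax Q-learning with a switching adversary

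At step $k$, the pair $(s_k,a_k)$ is drawn from $p(s)\beta(a|s)$, independently of the past. Then $b_k\sim\phi_k(\cdot|s_k,a_k)$ and $s_k'\sim P(\cdot|z_k)$. With $r_k=r(z_k,s_k')$ and a constant $\alpha\in(0,1)$, only the entry $z_k$ is updated:
$$Q_{k+1}(z_k)=(1-\alpha)Q_k(z_k)+\alpha\,[r_k+\gamma V_{Q_k}(s_k')].\tag{1}$$
We call the bracketed quantity the *target*.

**Definition 1.** The adversary is *stationary* if $\phi_k$ is one fixed policy. It is *open-loop* if $(\phi_k)$ is a deterministic sequence, and *adaptive* if $\phi_k$ may depend on the whole history. Each class contains the previous one.

**Assumption 1.** Almost surely, $p(s)\beta(a|s)\phi_k(b|s,a)\ge d_{\min}>0$ for all $k$ and all entries.

**Assumption 2.** The rewards satisfy $|r|\le1$, and $Q_0$ is deterministic with $\|Q_0\|\le H$.

Both assumptions hold throughout. They give $\|Q_k\|\le H$ and $\|Q^*\|\le H$. If $D_k$ is the diagonal matrix of sampling probabilities, then (1) reads
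$$Q_{k+1}=Q_k+\alpha D_k(FQ_k-Q_k)+\alpha w_k,\tag{2}$$
where $w_k$ is a martingale difference. In [1] the matrix $D_k$ is constant, and the only switching signal is the greedy policy pair inside $F$. Here $D_k$ is a second switching signal, and the adversary controls it.

Transients will be measured by
$$\rho_k=2\exp\Big(-\frac{\alpha d_{\min}k}{4H\log(2n)}\Big).$$

**Lemma 2.** Fix any adversary, and run (1) on the same samples from two tables at distance at most $R$. The distance between the runs never increases, and its expectation after $k$ steps is at most $R\rho_k$.

*Proof.* The first claim holds because $Q\mapsto V_Q$ is nonexpansive. For the second, split time into blocks of $m=\lceil\log(2n)/(\alpha d_{\min})\rceil$ steps. If entry $z$ is visited $N(z)$ times in a block, the block multiplies the distance by at most $\gamma+(1-\gamma)\max_z(1-\alpha)^{N(z)}$.

Conditionally on the past, $\mathbb E(1-\alpha)^{N(z)}\le(1-\alpha d_{\min})^m\le1/(2n)$. The factor therefore has conditional mean at most $1-1/(2H)$. Since $m\le2\log(2n)/(\alpha d_{\min})$, we have $(1-1/(2H))^{\lfloor k/m\rfloor}\le\rho_k$. ∎

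We also record a consequence of convexity. For $|r|\le1$ and real $v$,
$$(r+\gamma v)^2=\big((1-\gamma)Hr+\gamma v\big)^2\le H+\gamma v^2.\tag{3}$$

## III. Finite-time upper bounds

### A. Adaptive adversaries

In place of the comparison systems of [1], we follow [5] and use two constant comparison tables. They can be written explicitly, because $\max\min$ commutes with nondecreasing functions.

**Theorem 1.** For every adaptive adversary and all $k\ge K\ge1$,
$$\mathbb E\|Q_k-Q^*\|\le8\sqrt{\alpha H^3\log(2nK/\alpha)}+2H\rho_K,$$
$$\mathbb E\,\mathcal E(Q_k)\le32\sqrt{\alpha H^5\log(2nK/\alpha)}+8H^2\rho_K.$$

*Proof.* By Lemma 1 it suffices to prove the first bound. By conditioning on the first $k-K$ steps, we may take $k=K$. Put $L=\log(2nK/\alpha)$ and $\lambda=2\sqrt{\alpha L/H}$. If $\lambda>1/(2H)$, the claimed bound exceeds $2H$ and is trivial.

Otherwise the functions $\psi_\pm(x)=x\pm\lambda(2H^2-x^2)$ are nondecreasing on $[-H,H]$. Set $Q^U=\psi_+(Q^*)$ and $Q^L=\psi_-(Q^*)$, so that $V_{Q^U}=\psi_+(V^*)$.

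For a transition from $z$, write $y=r+\gamma V^*(s')=Q^*(z)+\xi$. Then $\mathbb E\xi=0$ and $|\xi|\le2H$. By (3) and the identity $2\gamma H^2=2H^2-2H$,
$$r+\gamma V_{Q^U}(s')\le\psi_+(y)-\lambda H=Q^U(z)-\lambda H+c_z\xi-\lambda\xi^2,\tag{4}$$
where $c_z=1-2\lambda Q^*(z)\in[0,2]$.

The successive next states of each entry can be drawn in advance. The values $\xi_1,\xi_2,\dots$ at successive visits to $z$ are then i.i.d., whatever the adversary does.

Fix $N\le K$, and let $\omega_i=\alpha(1-\alpha)^{N-i}$ and $t=\lambda/(4\alpha)$. The variable $x=t\omega_ic_z\xi_i$ satisfies $|x|\le\lambda H\le1/2$ and $x^2\le t\lambda\omega_i\xi_i^2$. Since $e^{x-x^2}\le1+x$ on this range, $\mathbb E\exp(t\omega_i(c_z\xi_i-\lambda\xi_i^2))\le1$. Hence
$$\sum_{i=1}^N\omega_i(c_z\xi_i-\lambda\xi_i^2)\le\lambda H\tag{5}$$
fails with probability at most $e^{-t\lambda H}=e^{-L}$. So (5) holds for all $z$ and all $N\le K$ with probability at least $1-\alpha/2$.

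Let $Q_j'$ be the run started from $Q^*$ on the same samples. On this event, $Q_j'\le Q^U$ for all $j\le K$, by induction. Indeed, an entry visited $N$ times is a convex combination of $Q^*(z)\le Q^U(z)-\lambda H$ and its past targets, which have weights $\omega_i$. By the induction hypothesis these targets are bounded by (4), and (5) completes the step.

The symmetric argument gives $Q_j'\ge Q^L$ with the same probability. Therefore
$$\mathbb E\|Q_K'-Q^*\|\le2\lambda H^2+2H\alpha\le6\sqrt{\alpha H^3L}.$$
Lemma 2 finishes the proof. ∎

### B. Stationary adversaries

The error of $Q_k$ can be of order $\sqrt{\alpha H^3}$, but most of it is bias. The next lemma shows that the fluctuation is smaller by a factor of about $\sqrt H$. It is proved in Appendix A and is also needed for the lower bound.

**Lemma 3.** If the adversary is open-loop and $\alpha\le H^{-4}$, then for all $k$,
$$\mathbb E\|Q_k-\mathbb EQ_k\|\le40\sqrt\alpha\,H\log(2n).$$

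**Theorem 2.** If the adversary is stationary and $\alpha\le H^{-4}$, then for all $k$,
$$\mathbb E\,\mathcal E(Q_k)\le240\sqrt{\alpha H^4}\,\log(2n)+4H^2\rho_k/d_{\min}.$$

*Proof.* Let $G_k=FQ_k-Q_k$. Comparing $FQ_k$ with $F(\mathbb EQ_k)$ gives
$$\mathbb E\|G_k-\mathbb EG_k\|\le3\,\mathbb E\|Q_k-\mathbb EQ_k\|.$$

By (2) with $D_k=D$, we have $\alpha D\,\mathbb EG_k=\mathbb EQ_{k+1}-\mathbb EQ_k$. Apply the samples with indices $1,\dots,k$ to $Q_1$ and to $Q_0$. The first run ends at $Q_{k+1}$. By stationarity, the second ends at a table with the law of $Q_k$. Since $\|Q_1-Q_0\|\le2\alpha H$, Lemma 2 gives $\|\mathbb EG_k\|\le2H\rho_k/d_{\min}$. Now apply Lemmas 1 and 3. ∎

## IV. Lower bound via open-loop switching

The last proof shows what an open-loop attack must do. It has to make the *mean* of $Q_k$ move quickly, because the fluctuation is too small to help.

**Theorem 3.** For every $\eta\in(0,1/4]$ there are $c>0$ and $H_0$ with the following property. Let $H\ge H_0$, $\alpha\le H^{-4}$ and $d_{\min}\le1/(8H)$. There are a game, with $\lceil H\rceil+4$ states and at most two actions per player, and distributions $p,\beta$ such that for every
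$$T\ge T_0:=\Big\lceil\frac{4H\log(2n)\log(4/\sqrt\alpha)}{\alpha d_{\min}}\Big\rceil,$$
some open-loop adversary with all action probabilities in $\{\frac12-\eta,\frac12+\eta\}$ achieves, from every $Q_0$,
$$\mathbb P\big(\mathcal E(Q_T)\ge c\sqrt{\alpha H^5}\big)\ge0.9.$$

In this section and Appendix B, $H$ is large. The symbol $o(1)$ refers to $H\to\infty$ with $\eta$ fixed, uniformly in $\alpha$, $d_{\min}$ and time.

### A. The game and the switching signal

Set
$$\theta_\pm=\tfrac12\pm\eta,\quad \ell=\lceil H\rceil,\quad\kappa=\frac{\eta^2}5,\quad W=\frac1\eta\log\frac8\kappa,\quad c=\frac{\kappa}{800(4W+3)},\quad g=c\sqrt{\alpha H^3}.$$
The states are $\mathsf o,\mathsf v_1,\mathsf v_2$ and $0,1,\dots,\ell$. The user has two actions in states $0$ and $\ell$, and one action elsewhere. The state $\mathsf o$ is absorbing with reward $0$.

The adversary has two actions. Action $b=2$ always gives reward $0$ and leads to $\mathsf o$. Under $b=1$ the game has three parts.

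- **Source.** Action $a$ in state $0$ gives reward $0$ and leads to $\mathsf v_a$. State $\mathsf v_a$ gives reward $-1$, and leads to $0$ with probability $\gamma$ and to $\mathsf o$ otherwise.
- **Delay line.** Action $1$ in state $i\ge1$ gives reward $0$ and leads to $i-1$.
- **Trap.** Action $2$ in state $\ell$ returns to $\ell$ with reward $-(1-\gamma)\gamma^{\ell+1}/(1-\gamma^3)-g$.

All rewards lie in $[-1,0]$, so $b=1$ is optimal for the adversary. We have $V^*(i)=-\gamma^{i+1}/(1-\gamma^3)$, and both actions in state $0$ are optimal. The trap's reward equals $(1-\gamma)V^*(\ell)-g$. Hence a policy that selects the trap has exploitability $gH=c\sqrt{\alpha H^5}$, and every other policy is optimal.

Each pair $(s,a)$ with $s\ne\mathsf o$ is drawn with probability $q=d_{\min}/\theta_-\le1/(2H)$. The state $\mathsf o$ receives the remaining probability, which is at least $q$. Put $h=\alpha q$, so that $hk$ is the natural time variable.

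We define the probability $\theta_k(s)$ of playing $b=1$ for all $k\in\mathbb Z$, and shift time later. Let $\theta_k(\mathsf o)=\theta_+$, and
$$\big(\theta_k(0),\theta_k(\mathsf v_a)\big)=\begin{cases}(\theta_+,\theta_-),&k<0,\\(\theta_-,\theta_+),&k\ge0,\end{cases}\qquad\theta_k(i)=\begin{cases}\theta_-,&hk<2i,\\\theta_+,&hk\ge2i,\end{cases}\quad(1\le i\le\ell).\tag{6}$$
Assumption 1 holds. The source is switched at time $0$, and a switching front then travels along the line at speed $1/2$.

We analyze a *reference run* $(\bar Q_k)_{k\in\mathbb Z}$. Consider the tables with entries in $[-H,0]$ that vanish whenever $b=2$ or $s=\mathsf o$. They form a compact set that is invariant under (1), and on it the minimum over $b$ is attained at $b=1$.

For $k<0$, the recursion is a time-homogeneous Feller chain on this set, so it has an invariant law. Let $(\bar Q_k)_{k\le0}$ be a stationary version, and continue it according to (6). Each sample is independent of the past.

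### B. The source

Let $m_k=\mathbb EV_{\bar Q_k}(0)-V^*(0)$ be the maximization bias in state $0$. After the switch, the two entries of state $0$ are updated more slowly than their inputs. They average out more noise, and the bias declines. The following lemma is proved in Appendix B.

**Lemma 4.** We have $m_0=(1+o(1))\frac19\sqrt{\theta_+\alpha H^3/(2\pi)}$. Moreover, $0\le m_k\le2m_0$ for all $k$, and $m_k\le(1-\kappa)m_0$ whenever $hk\ge\eta H$.

### C. Lower and upper comparison functions for the delay line

The decline in Lemma 4 takes time of order $H$. Ahead of the front, the old high values travel at speed $\theta_-<1/2$. Behind it, the new low values travel at speed $\theta_+>1/2$. The two meet at the front, so the decline reaches state $\ell$ within a time interval of bounded length.

To prove this, let $f_k(0)=m_k/m_0$ and
$$f_k(i)=\frac{\mathbb E\bar Q_k(i,1,1)-V^*(i)}{\gamma^im_0},\qquad1\le i\le\ell.$$
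Taking expectations in (1) gives the positive linear switching system
$$f_{k+1}(i)=(1-h\theta_k(i))f_k(i)+h\theta_k(i)f_k(i-1).\tag{7}$$
Stationarity gives $f_0\equiv1$, and Lemma 4 then gives $0\le f_k\le2$.

**Proposition 1.** If $0\le hk\le2\ell-2W$, then $f_k(\ell)\ge1-\kappa/8$. If $hk\ge2\ell+2W$, then $f_k(\ell)\le1-3\kappa/4+o(1)$.

*Proof.* Let $\nu=(1+\eta)/2$, and define
$$f^L_k(i)=1-e^{\eta(hk/2-i)},\qquad f^U_k(i)=1-\kappa+2e^{\eta(i-hk/2)}+2e^{\eta(i-\nu(hk-\eta H))}.$$
We show $f^L_k\le f_k\le f^U_k$ by induction on $k\ge0$. Both bounds hold at $k=0$. By Lemma 4, they hold at $i=0$ for every $k$. Now assume them at time $k$, and let $i\ge1$.

Suppose first that $hk<2i$, so that $\theta_k(i)=\theta_-$. The upper bound is trivial, because $f^U_{k+1}(i)\ge1-\kappa+2e^{-\eta h/2}\ge2$. For the lower bound, (7) multiplies the exponential in $f^L_k$ by
$$1+h\theta_-(e^\eta-1)\le1+h\eta(\tfrac12-\eta)(1+\eta)\le e^{h\eta/2}.$$

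Suppose next that $hk\ge2i$, so that $\theta_k(i)=\theta_+$. The lower bound is trivial, because $f^L_{k+1}(i)\le0$. For the upper bound, (7) multiplies each exponential in $f^U_k$ by
$$1-h\theta_+(1-e^{-\eta})\le1-h\eta(\tfrac12+\eta)(1-\tfrac\eta2)\le e^{-h\eta\nu}\le e^{-h\eta/2}.$$
This completes the induction.

Finally, take $i=\ell$ and use $e^{-\eta W}=\kappa/8$. For $hk\ge2\ell$, the last term of $f^U_k(\ell)$ is at most $2e^{-\eta^2(1-\nu)H}=o(1)$. ∎

### D. The greedy action

When the estimate of the good action drops, the trap keeps the old value for a while, because it bootstraps from itself.

*Proof of Theorem 3.* Let $M=\gamma^\ell m_0$. By Lemma 4 and $\gamma^\ell\to1/e$, we have $M\ge\sqrt{\alpha H^3}/100$ for large $H$. Thus $(4W+3)g\le\kappa M/8$. Define
$$y_k=\mathbb E\bar Q_k(\ell,1,1)-V^*(\ell)=Mf_k(\ell),\qquad x_k=\mathbb E\bar Q_k(\ell,2,1)-V^*(\ell).$$
By (1) and Jensen's inequality,
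$$x_{k+1}\ge(1-h\theta_k(\ell))x_k+h\theta_k(\ell)\big(\gamma\max\{x_k,y_k\}-g\big).\tag{8}$$

Stationarity and (8) give $x_0\ge\gamma M-g$. Let $K_1=\lfloor(2\ell-2W)/h\rfloor$. Bounding the maximum in (8) from below by $y_k$ and using Proposition 1, we obtain
$$x_k\ge x^\circ:=\gamma(1-\kappa/8)M-g\qquad(0\le k\le K_1).$$
From then on, bound the maximum from below by $x_k$. The resulting map is increasing, and it lowers any $x\le M$ by at most $h(g+M/H)$. Hence $x_k\ge x^\circ-h(k-K_1)(g+M/H)$ for $k\ge K_1$.

Let $K$ be any integer with
$$2\ell+2W\le hK\le2\ell+2W+1.\tag{9}$$
Then $h(K-K_1)\le4W+2$, so $x_K\ge(1-\kappa/4-o(1))M$. Proposition 1 now gives $x_K-y_K\ge\kappa M/3$ for large $H$. The table $\mathbb E\bar Q_K$ therefore prefers the trap by this margin. Every table within distance $\kappa M/7$ of it also prefers the trap.

Shift (6) so that index $K$ corresponds to training step $T$. Drive the actual run with the same samples as the reference run. Lemma 2, applied to the last $T_0$ steps, gives $\|\mathbb EQ_T-\mathbb E\bar Q_K\|\le2H\rho_{T_0}\le\sqrt\alpha H$. Since $n=2(\ell+6)$, Lemma 3 yields
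$$\mathbb E\|Q_T-\mathbb E\bar Q_K\|\le41\sqrt\alpha H\log(2n)=o(M).$$
By Markov's inequality, $\pi_{Q_T}$ selects the trap with probability $1-o(1)$. ∎

Each mode of the signal (6) is harmless when it is used alone.

**Corollary 1.** In the game of Theorem 3, every stationary adversary satisfying Assumption 1 gives
$$\limsup_{k\to\infty}\mathbb P(\pi_{Q_k}\text{ is not optimal})\le\frac{240\log(2n)}{c\sqrt H}=o(1).$$

*Proof.* The exploitability is either $0$ or $gH$. Apply Theorem 2 and Markov's inequality. ∎

The adversary also does not need to know when training stops.

**Corollary 2.** Let $\eta,H,\alpha$ be as in Theorem 3, and let $Q_0=0$. Suppose $d_{\min}\le c'/(H\log(1/\alpha))^2$ for a small universal constant $c'$. Then one (larger) game and one periodic open-loop adversary achieve the conclusion of Theorem 3 for every sufficiently large $T$.

*Proof.* The proof above uses (6) only during the last $T_0$ steps. It works for every $K$ satisfying (9), and hence for $w=\lfloor1/h\rfloor$ consecutive indices.

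Take $n_c=1+\lceil T_0/w\rceil=O(H\log^2(1/\alpha))$ disjoint copies of the game. The bound on $d_{\min}$ allows every nonterminal pair to keep probability $q$. In each copy, repeat periodically the $n_cw$ steps of (6) that end with those $w$ indices, and delay copy $j$ by $jw$ steps.

A step spent in another copy has the same effect as a visit to $\mathsf o$, namely none. Each copy thus evolves as the single game does. At every $T\ge T_0$, one of the copies is at an index satisfying (9) and has followed (6) for the last $T_0$ steps. ∎

When $Q_0=0$, the entries with $b=1$ perform ordinary Q-learning in a Markov decision process. Theorem 3 is therefore also a lower bound for single-agent Q-learning under a time-varying sampling distribution.

## V. Sample complexity

Fix $\gamma$ and $d_{\min}$, and let $Q_0=0$. For a class of adversaries, let $N(\varepsilon)$ be the least $N$ for which some $\alpha\in(0,1)$ guarantees $\mathbb E\,\mathcal E(Q_k)\le\varepsilon$ for all $k\ge N$. The guarantee must hold for all games, all $p,\beta$, and all adversaries in the class that satisfy Assumptions 1 and 2.

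Two elementary examples, given in Appendix C, rule out large step-sizes and short runs.

**Proposition 2.** Let $H\ge4$, $d_{\min}\le1/(8H)$, $\alpha\in(0,1)$ and $Q_0=0$. Each of the following holds in some game with a stationary adversary.

(a) $\liminf_k\mathbb E\,\mathcal E(Q_k)\ge\min\{H,\sqrt{\alpha H^4}\}/700$.

(b) $\mathbb E\,\mathcal E(Q_k)\ge1/4$ at $k=\lfloor H/(8\alpha d_{\min})\rfloor$.

**Theorem 4.** Let $H$ exceed a universal constant, $d_{\min}\le1/(8H)$ and $\varepsilon\le10^{-3}$. Then
$$N_{\rm stationary}(\varepsilon)=\tilde\Theta\Big(\frac{H^5}{d_{\min}\varepsilon^2}\Big),\qquad N_{\text{open-loop}}(\varepsilon),\ N_{\rm adaptive}(\varepsilon)=\tilde\Theta\Big(\frac{H^6}{d_{\min}\varepsilon^2}\Big).$$
The lower bounds lose no logarithmic factors.

*Proof.* Let $L=\log(H/(d_{\min}\varepsilon))$, and note that $n\le1/d_{\min}$. With $K=\lceil CHL^2/(\alpha d_{\min})\rceil$ and $C$ a large constant, the transient terms of Theorems 1 and 2 are at most $\varepsilon/2$ for $k\ge K$. The other terms are at most $\varepsilon/2$ if $\alpha$ is a small constant times $\varepsilon^2/(H^5L)$ in Theorem 1, or times $\varepsilon^2/(H^4L^2)$ in Theorem 2. This proves the upper bounds.

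Conversely, suppose that $(\alpha,N)$ gives the guarantee. Proposition 2(b) forces $N\ge H/(8\alpha d_{\min})$. Proposition 2(a) forces $\alpha\le(700\varepsilon)^2/H^4\le H^{-4}$, which proves the stationary lower bound.

If open-loop adversaries are allowed, apply Theorem 3 with $\eta=1/4$ and $T=\max\{N,T_0\}$. It forces $0.9\,c\sqrt{\alpha H^5}\le\varepsilon$, which proves the remaining bounds. ∎

The same calculation with the first bound of Theorem 1 gives the $\tilde O(H^4)$ column of the table in Section I.

## Conclusion

Requiring the adversary to be stationary during training makes no difference to the $H^4$ guarantee for the Q-function. It is worth a factor of $H$ in the sample complexity of the learned policy. A small, prearranged modulation of the adversary's action probabilities takes that factor away, and full knowledge of the learner's table adds at most logarithms. We leave open whether diminishing step-sizes or iterate averaging prevent the attack, and what such a small modulation can achieve in games with few states.

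## Appendix A. Proof of Lemma 3

We may assume $\sqrt\alpha\log(2n)\le1/20$, since otherwise the bound exceeds $2H$. Put $\tau=16\alpha H^2\le16\sqrt\alpha$. Then $\tau\log n\le1$ and $\alpha\le1/2$.

**Smoothing.** Using the operator of [15], define
$$U_Q(s,a)=-\tau\log\frac1{|\mathcal B|}\sum_be^{-Q(s,a,b)/\tau},\qquad\tilde V_Q(s)=\tau\log\frac1{|\mathcal A(s)|}\sum_ae^{U_Q(s,a)/\tau}.$$
The gradient $\nabla$ of $Q\mapsto\tilde V_Q(s)$ is a probability vector, namely the product of a Gibbs distribution on $a$ and one on $b$ given $a$. We use three standard facts.

1. $|\tilde V_Q(s)|\le\|Q\|$ and $|\tilde V_Q(s)-V_Q(s)|\le\tau\log n$.
2. $|\tilde V_Q(s)-\nabla^TQ|\le\tau\log n$, by the Gibbs variational formula. Hence $\tilde V_Q(s)^2\le\nabla^TQ^2+2H$ when $\|Q\|\le H$.
3. Changing $Q$ by at most $R$ in norm multiplies each entry of $\nabla$ by at most $e^{4R/\tau}$.

Let $\tilde Q_j$ be the run of (1) from $Q_0$ with $\tilde V$ in place of $V$. By fact 1 and induction, $\|\tilde Q_j\|\le H$ and
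$$\|\tilde Q_j-Q_j\|\le H\tau\log n.\tag{10}$$
Let $y_j$ be its target at step $j$, let $\delta_j=y_j-\tilde Q_j(z_j)$, and let $\nabla_j$ be the gradient at $\tilde Q_j$ and $s_j'$.

**Deleting one sample.** Fix a time $T$ and an entry $z$. Let $Z=\tilde Q_T(z)$, and let $Z_k$ be the value obtained when update $k$ is skipped. Let $u_j$ be the entrywise absolute difference between the two runs. Then $u_{k+1}=\alpha|\delta_k|e_{z_k}$, and $\|u_j\|\le2\alpha H$ for all $j$ by nonexpansiveness.

By fact 3 and the mean value theorem, $u_{j+1}\le A_ju_j$ for $j>k$, where
$$A_j=I-\alpha e_{z_j}e_{z_j}^T+\alpha\gamma'e_{z_j}\nabla_j^T,\qquad\gamma'=\gamma e^{1/(2H)}\le1-\frac1{3H}.$$
These nonnegative matrices do not depend on $k$. Define $\varpi_T=e_z$, $\varpi_j=A_j^T\varpi_{j+1}$ and $c_j=\varpi_{j+1}(z_j)$. Then
$$|Z-Z_k|\le\alpha c_k|\delta_k|.$$
The entries of $\varpi_j$ sum to $\alpha(1-\gamma')c_j$ less than those of $\varpi_{j+1}$. Hence $c_j\le1$ and $\alpha\sum_jc_j\le3H$.

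We now use a pathwise analogue of the total variance argument of [17]. Let $S_j=\varpi_j^T\tilde Q_j^2\in[0,H^2]$. By (3) and fact 2, $\gamma'\nabla_j^T\tilde Q_j^2\ge y_j^2-3H$. Therefore
$$S_j-S_{j+1}=c_j\big[(1-\alpha)\tilde Q_j(z_j)^2+\alpha\gamma'\nabla_j^T\tilde Q_j^2-\tilde Q_{j+1}(z_j)^2\big]\ge\alpha c_j\big[(1-\alpha)\delta_j^2-3H\big].$$
Summing over $j$ gives $\alpha(1-\alpha)\sum_jc_j\delta_j^2\le10H^2$. So, for every sample sequence,
$$\sum_{k<T}(Z-Z_k)^2\le\varsigma^2:=20\alpha H^2.\tag{11}$$

**Concentration.** The samples are independent because the adversary is open-loop. The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$ whenever $f_k$ does not depend on sample $k$. We combine it with the Aida–Stroock iteration; see [16, Ch. 3] for both.

Let $\varphi(t)=\mathbb Ee^{t(Z-\mathbb EZ)}$ with $|t|\le1/\varsigma$. Taking $f=e^{t(Z-\mathbb EZ)/2}$ and $f_k=e^{t(Z_k-\mathbb EZ)/2}$, and using (11), gives
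$$\varphi(t)-\varphi(t/2)^2\le\tfrac e4t^2\varsigma^2\varphi(t).$$
Since $1-\frac e4x\ge4^{-x}$ on $[0,1]$, we get $\varphi(t)\le4^{t^2\varsigma^2}\varphi(t/2)^2$. Iterating, and using $\varphi(t/2^i)^{2^i}\to1$, gives $\varphi(\pm1/\varsigma)\le16$.

Summing over entries and signs and applying Jensen's inequality gives $\mathbb E\|\tilde Q_T-\mathbb E\tilde Q_T\|\le\varsigma\log(32n)$. With (10),
$$\mathbb E\|Q_T-\mathbb EQ_T\|\le\sqrt\alpha H\big(\sqrt{20}\log(32n)+32\log n\big)\le40\sqrt\alpha H\log(2n).\qquad∎$$

## Appendix B. Proof of Lemma 4

Let $\Delta_k\in\mathbb R^4$ be the restriction of $\bar Q_k-Q^*$ to the entries $(\mathsf v_1,1,1)$, $(\mathsf v_2,1,1)$, $(0,1,1)$, $(0,2,1)$, numbered $1$ to $4$. Let $\Theta_k$ be the diagonal matrix of their probabilities $\theta_k$, all of which lie in $[1/4,3/4]$. Then
$$\Delta_{k+1}=(I-h\Theta_k)\Delta_k+h\Theta_k\Phi(\Delta_k)+\alpha\zeta_k+\alpha\zeta_k',\tag{12}$$
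$$\Phi(\Delta)=\big(\gamma^2\max\{\Delta^3,\Delta^4\},\ \gamma^2\max\{\Delta^3,\Delta^4\},\ \gamma\Delta^1,\ \gamma\Delta^2\big).$$
Superscripts on these four-vectors denote coordinates.

The first noise term is $\zeta_k^z=\mathbf 1\{z_k=z\}(r_k+\gamma V^*(s_k')-Q^*(z))$. It is centered, independent over $k$, and bounded by $H$. It vanishes for $z=3,4$. For $z=1,2$ it has variance $q\Theta_k^{zz}\sigma^2$, where
$$\sigma^2=\gamma^3(1-\gamma)V^*(0)^2=(1+o(1))H/9.$$
The second noise term $\zeta_k'^z$ is $\mathbf 1\{z_k=z\}(\gamma(V_{\bar Q_k}-V^*)(s_k')-\Delta_k^z)$ minus its conditional mean. It is a martingale difference with variance at most $4q\Theta_k^{zz}B^2$, where $B^2=\sup_k\mathbb E\|\Delta_k\|^2<\infty$.

**Step 1: $B=o(1)$.** Let $N_k$ and $N_k'$ be the bounded solutions on $\mathbb Z$ of
$$N_{k+1}=(I-h\Theta_k)N_k+\alpha\zeta_k,\qquad N_{k+1}'=(I-h\Theta_k)N_k'+\alpha\zeta_k'.$$
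Since the increments are orthogonal and $h=\alpha q$, each coordinate of $N_k$ has second moment at most $\alpha\sigma^2$. Each coordinate of $N_k'$ has second moment at most $4\alpha B^2$.

The remainder $R_k=\Delta_k-N_k-N_k'$ obeys $R_{k+1}=(I-h\Theta_k)R_k+h\Theta_k\Phi(\Delta_k)$. As $\|\Phi(\Delta)\|\le\gamma\|\Delta\|$,
$$\|R_{k+1}\|\le\Big(1-\frac h{4H}\Big)\|R_k\|+h\|N_k+N_k'\|.$$
Taking $L^2$ norms gives $B\le5H(\sqrt{2\alpha}\,\sigma+4\sqrt\alpha B)$. Since $\alpha\le H^{-4}$, it follows that $B=O(\sqrt{\alpha H^3})=o(1)$.

**Step 2: the difference between the two actions.** Let $J_k=\frac12\mathbb E|\Delta_k^3-\Delta_k^4|$. Write $u_k=h\theta_k(\mathsf v_1)$ and $u_k'=h\theta_k(0)$, so that $u_k+u_k'=h$. Put $\xi_k=N_k^1-N_k^2$, and let $\chi_k$ be the bounded solution of
$$\chi_{k+1}=(1-u_k')\chi_k+u_k'\gamma\xi_k.$$

The bounded sequences $R_k^1$ and $R_k^2$ satisfy the same contracting recursion, so they coincide. Consequently $\Delta_k^3-\Delta_k^4-\chi_k$ equals $N_k'^3-N_k'^4$ plus $\gamma$ times a weighted average of past values of $N'^1-N'^2$. Its $L^2$ norm is at most $8\sqrt\alpha B$.

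The variable $\chi_k$ is a convergent series of independent centered terms, each bounded by $\alpha H$. By [18], a finite sum of independent centered variables $X_j$ with total variance $s^2$ is within Wasserstein-1 distance $\sum_j\mathbb E|X_j|^3/s^2$ of $\mathcal N(0,s^2)$. Here this bound is at most $\alpha H$, and it passes to the limit. Both error terms are $o(\sqrt{\alpha\sigma^2})$, so
$$J_k=\sqrt{\frac{\alpha\sigma^2}{2\pi}}\,\big(\sqrt{S_k}+o(1)\big),\qquad S_k=\frac{\mathbb E\chi_k^2}{\alpha\sigma^2}.\tag{13}$$

Let $X_k=\mathbb E\xi_k^2/(\alpha\sigma^2)$ and $C_k=\mathbb E\xi_k\chi_k/(\alpha\sigma^2)$. Then
$$\begin{aligned}X_{k+1}&=(1-u_k)^2X_k+2u_k,\\C_{k+1}&=(1-u_k)(1-u_k')C_k+(1-u_k)u_k'\gamma X_k,\\S_{k+1}&=(1-u_k')^2S_k+2u_k'(1-u_k')\gamma C_k+(u_k'\gamma)^2X_k.\end{aligned}$$
Each line is a convex combination of the current value and an input, with weight at least $h/4$ on the input. The three inputs are, in order, $1+o(1)$, $\theta_k(0)+o(1)$ and $C_k+o(1)$.

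It follows that $S_0=\theta_++o(1)$, that $S_k\le\theta_++o(1)$ for all $k$, and that $S_k=\theta_-+o(1)$ for $hk\ge\sqrt H$. Since $\sqrt{\theta_-/\theta_+}\le1-\eta$, (13) gives
$$J_k\le(1+o(1))J_0\ \text{ for all }k,\qquad J_k\le(1-\eta+o(1))J_0\ \text{ for }hk\ge\sqrt H.\tag{14}$$

**Step 3: the means.** Let $\bar x_k=\frac12\mathbb E(\Delta_k^1+\Delta_k^2)$ and $\bar y_k=\frac12\mathbb E(\Delta_k^3+\Delta_k^4)$. Then $m_k=\bar y_k+J_k$, and (12) gives
$$\bar x_{k+1}=(1-u_k)\bar x_k+u_k\gamma^2(\bar y_k+J_k),\qquad\bar y_{k+1}=(1-u_k')\bar y_k+u_k'\gamma\bar x_k.$$
For a constant input $J$, the equilibrium is $(\gamma^2,\gamma^3)J/(1-\gamma^3)$, whatever the rates are. Stationarity thus gives $m_0=J_0/(1-\gamma^3)$, which by (13) is the stated value. Since $J_k\ge0$, we also have $m_k\ge0$.

Let $E_k$ be the larger of the positive parts by which $\bar x_k$ and $\bar y_k$ exceed the equilibrium for $J$. As long as $J_k\le J$,
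$$E_{k+1}\le\Big(1-\frac h{4H}\Big)E_k,\qquad m_k\le\frac J{1-\gamma^3}+E_k.$$
First take $J=\sup_kJ_k$, for which $E_0=0$. By (14), the quantities $\bar x_k$, $\bar y_k$ and $m_k$ are all at most $(1+o(1))m_0$.

Next take $J=(1-\eta+o(1))J_0$ as in (14), starting at $k=\lceil\sqrt H/h\rceil$. At that time $E_k\le(\eta+o(1))m_0$. For $hk\ge\eta H$ we obtain
$$m_k\le\big(1-\eta+\eta e^{-\eta/4}+o(1)\big)m_0\le(1-\eta^2/5)m_0,$$
because $1-e^{-\eta/4}\ge0.24\,\eta$ for $\eta\le1/4$. ∎

## Appendix C. Proof of Proposition 2

In both games the adversary has a single action, which we omit from the notation.

**(a)** Take two absorbing states with rewards $+1$ and $-1$, and a state $\mathsf x$ with two actions. Action $1$ gives reward $0$ and leads to either absorbing state with probability $1/2$. Action $2$ stays in $\mathsf x$ with reward $-g$, where $g=\min\{1,\sqrt\alpha H\}/32$. Selecting action $2$ has exploitability $gH$. The four entries are sampled uniformly.

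Consider the run started from $Q^*$, in which the absorbing entries remain equal to $\pm H$. Let $Y_k$ and $Z_k$ be the entries of actions $1$ and $2$. Replacing the target of action $2$ by $-g+\gamma Y_k$ gives a lower comparison sequence $Z_k^L\le Z_k$.

Conditionally on the sequence of visited entries, $Z_k^L+g-Y_k$ is a weighted sum of independent random signs, one for each visit to $(\mathsf x,1)$. If such a visit is followed by $N_1$ and $N_2$ visits to the two actions, its weight has absolute value at least
$$\alpha\gamma H\big((1-\alpha)^{N_1}-\alpha N_2\big)\ge\alpha\gamma H\big(1-\alpha(N_1+N_2)\big).$$
Among the last $\lceil1/(2\alpha)\rceil$ visits to $\mathsf x$, this is at least $\alpha H/4$. With limiting probability at least $1/2$, at least half of those visits use action $1$. The conditional variance is then at least $\alpha H^2/64$.

The fourth moment of a sum of random signs is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum is therefore at least $\sqrt\alpha H/16\ge2g$ with conditional probability at least $3/32$. Thus $\liminf_k\mathbb P(Z_k-Y_k\ge g)\ge3/64$.

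By Lemma 2, the distance between this run and the run from $Q_0=0$ tends to $0$ in probability. Hence $\liminf_k\mathbb E\,\mathcal E(Q_k)\ge3gH/64$, which proves (a).

**(b)** In state $\mathsf x$, action $1$ gives reward $-1$ and leads to an absorbing state $\mathsf y$ with reward $4/H$. Action $2$ gives reward $0$ and leads to an absorbing state with reward $0$. Selecting action $2$ has exploitability $4\gamma-1\ge1$. Sample $\mathsf y$ with probability $d_{\min}$, and the other three entries equally often.

Each visit to $\mathsf y$ raises its entry by at most $4\alpha/H$. By Markov's inequality, with probability at least $1/2$ this entry stays below $1$ up to step $k=\lfloor H/(8\alpha d_{\min})\rfloor$. In that case all targets of $(\mathsf x,1)$ are negative.

The entry $(\mathsf x,1)$ remains unvisited with probability at most $(3/4)^k\le1/4$. Hence $Q_k(\mathsf x,1)<0=Q_k(\mathsf x,2)$ with probability at least $1/4$, which proves (b). ∎
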